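# The effective sample size of imperfect record linkage for estimating causal effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confounder missing from one data file is often recorded in another, but the files may share only a coarse or noisy identifier. We determine what such an identifier is worth for estimating the average treatment effect. We consider two partially overlapping files with Poisson sizes of order $n$, under ignorability and boundedness conditions. The identifiers are independent of the study variables and have a known, otherwise arbitrary, law. Let $L$ be the Fellegi–Sunter likelihood ratio of a true pair, and let $N=\mathbb E\{nL/(n+L)\}$. If the nuisance functions and the density of the $d$ confounders are Hölder of order $s$, the minimax rate is $N^{-1/2}+N^{-4s/(4s+d)}$, with constants free of $n$ and of the identifier law. In this model the effect is thus uniformly estimable exactly when $N\to\infty$, although for $N=o(n)$ every linkage rule recovers a vanishing fraction of the true links. We give a triply robust estimator that requires no linking and is asymptotically normal at rate $N^{-1/2}$ under product-rate conditions. When $L$ is uniformly $o(n)$ and its spectrum converges, we also find the exact efficiency bound.

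*Keywords:* Broken sample; Causal inference; Minimax rate; Missing confounder; Record linkage.

## 1 Introduction

A confounder that an observational study failed to measure has often been recorded elsewhere. Most theory for combining the two sources begins after the records have been matched. In practice the files may share only a misspelled name, a partial date, or a key shortened to protect privacy. A record then has many plausible partners, and the analyst does not even know which individuals appear in both files. How much is the second file worth in this situation?

For known links, Yang and Ding (2020) combine a main sample with a validation sample, and Sun et al. (2022) correct for selection into the linked cohort. Luo, Zhang and Li (2023) give three identification formulas and a triply robust estimator when selection depends on observed covariates. For uncertain links, the framework of Fellegi and Sunter (1969) supplies match probabilities, which Lahiri and Larsen (2005) use to remove bias in linear regression. Causal analyses with uncertain links are developed by Wortman and Reiter (2018), Slawski (2025) and Robach et al. (2026).

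Limits on information have been studied mainly for *broken samples*, in which the pairing is lost entirely. At independence, a broken bivariate normal sample has the Fisher information of one pair (DeGroot and Goel, 1980; see also Chan and Loh, 2001). Bai and Hsing (2005) and Jiao, Wu and Xu (2025) analyse the likelihood ratio of a broken sample against independence. Bi, Schmitzer and Stier (2026) estimate a density from many broken samples. We know of no matching upper and lower bounds for estimation under a general identifier law.

This paper gives such bounds for the average treatment effect (ATE). We keep the causal and selection assumptions of Luo, Zhang and Li, and replace their known links by identifiers that have a known law and are independent of the study variables. For partially overlapping files and under the boundedness conditions of Section 2, one number $N$ determines the minimax rate at every common level of Hölder smoothness. The rate is that of $N$ correctly linked records, even when almost no link can be recovered. We also construct a triply robust estimator, and obtain the efficiency bound for uniformly weak identifiers.

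Two obstacles arise. First, the likelihood is a sum over matchings, and the identifiers keep the files dependent under every hypothesis. The usual second moment calculation against independence therefore does not apply. We represent the likelihood ratio by a *signed* sum over matchings of the records that have no partner. Second, the individuals cannot be split into independent folds, because we do not know whose records are whose. We show that splitting each file separately is enough.

Section 2 presents the model and identification. Section 3 gives the estimator, an information inequality and the minimax rate. Section 4 treats efficiency, design and the recovery of links. Section 5 discusses limitations. Proofs are in the Supplementary Material.

## 2 Notation, assumptions, and identification

Let $Z$ be a binary treatment, $Y_0,Y_1\in[0,1]$ the potential outcomes, and $Y=Y_Z$. The target is $\tau=\mathbb E(Y_1-Y_0)$, and the confounders are $(X,V)$. Write $A=(X,Z,Y)$, and let $P$ be the law of $(A,V)$, with marginals $P_A$ and $P_V$. All spaces are standard Borel. For a measure $Q$ we write $Qh=\int h\,dQ$.

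The study contains a Poisson number of independent individuals, with mean $n\ge1$. Each has an inclusion indicator $R$ and two recorded identifiers $(K,K')$, with joint law $\kappa$ and marginals $\kappa_1,\kappa_2$. We observe two unordered files.

- The *primary file* contains $(K,A)$ for every individual in the study.
- The *auxiliary file* contains $(K',V)$ for every individual with $R=1$. It also contains records of outsiders. These form an independent Poisson process with intensity $n\kappa_2\otimes U_2$, where $U_2$ is an unknown finite measure.

Neither $R$ nor the pairing is observed. Define
$$
\rho(X)=\mathrm{pr}(R=1\mid X),\qquad \pi(X,V)=\mathrm{pr}(Z=1\mid X,V),
$$
$$
\mu_z(X,V)=\mathbb E(Y\mid Z=z,X,V),\qquad \delta(X)=\mathbb E(\mu_1-\mu_0\mid X).
$$
Fix $\epsilon\in(0,1/4]$.

**Assumption 1.** $R\perp(Z,Y,V)\mid X$ and $Z\perp(Y_0,Y_1)\mid(X,V)$. Both $\rho$ and $\pi$ take values in $[\epsilon,1-\epsilon]$.

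**Assumption 2.** $(K,K')$ is independent of $(A,V,R)$, and $n$ and $\kappa$ are known.

**Assumption 3.** The densities $dP/d(P_A\otimes P_V)$ and $dU_2/dP_V$ exist and take values in $[\epsilon,1/\epsilon]$.

Assumption 1 is taken from Luo, Zhang and Li (2023). Assumption 2 says that linkage is non-informative. It allows $\kappa$ to be any law and to change with $n$. Assumptions 1 and 3 imply that each file has a positive share of records without a partner.

Let $M=\rho P$ be the intensity, divided by $n$, of $(A,V)$ among the matched individuals. Put
$$
U_1=(1-\rho)P_A,\qquad \nu_1=P_A,\qquad \nu_2=M_V+U_2,\qquad \nu=\nu_1\otimes\nu_2,
$$
where $M_V$ is the $V$-marginal of $M$. For functions of the study variables, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\nu)$. The measures $P$, $M$, $\nu$ and $U_1\otimes U_2$ agree up to bounded factors. Constants $c$ and $C$ never depend on $n$ or $\kappa$.

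With $\kappa_0=\kappa_1\otimes\kappa_2$, define
$$
q=\frac{d\kappa}{d(\kappa+n\kappa_0)},\qquad N=n\int q\,d\kappa. \tag{1}
$$
We call $N$ the *effective sample size*. Clearly $N\le n$. If the likelihood ratio $L=d\kappa/d\kappa_0$ exists, then $q=L/(n+L)$ is the Fellegi–Sunter match probability at prior odds $1/n$. Direct calculation gives the following values.

| Identifier | $N$ |
|---|---|
| Unique and error-free | $n$ |
| Error-free uniform key with $B$ values | $nB/(n+B)$ |
| The same key, kept with probability $\lambda$ and otherwise redrawn | $\asymp 1+\min(\lambda^2B,\lambda n)$ |
| Uniform point on the $r$-torus, with noise uniform on a cube of side $b\le1$ | $n/(1+nb^r)$ |

We centre the match probabilities to obtain weights. Let $q_1(k)=\int q(k,k')\kappa_2(dk')$, define $q_2(k')$ symmetrically, and let $\bar q=\kappa_0q$. For $N\ge2$, set
$$
\tilde q=q-q_1-q_2+\bar q,\qquad w=\tilde q/\kappa\tilde q.
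$$
With $i$ running over primary records and $j$ over auxiliary records, define
$$
\widehat{\mathbb P}\psi=\frac1n\sum_i\psi(A_i),\qquad
\widehat{\mathbb M}\phi=\frac1n\sum_{i,j}w(K_i,K_j')\,\phi(A_i,V_j).
$$

**Theorem 1.** *Under Assumptions 1–3 with $N\ge2$, every $\phi\in L_2(\nu)$ satisfies*
$$
\mathbb E(\widehat{\mathbb M}\phi)=M\phi,\qquad \mathrm{var}(\widehat{\mathbb M}\phi)\le C\|\phi\|^2/N.
$$
*Hence $M$, $\rho$ and $P$ are identified, and so is*
$$
\tau=M\left[\frac1\rho\left\{\frac{ZY}{\pi}-\frac{(1-Z)Y}{1-\pi}\right\}\right]
=M\left(\frac{\mu_1-\mu_0}{\rho}\right)=P_A\delta.
$$

These are the three formulas of Luo, Zhang and Li. Weighting all candidate pairs follows Lahiri and Larsen (2005). Centring makes the false pairs cancel in expectation, and it uses only the marginals of $\kappa$. If those marginals are correct but the error model is wrong, $\widehat{\mathbb M}$ is unbiased for a multiple of $M$. A nonzero multiple cancels from the formulas, because it also multiplies $\rho$.

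## 3 Estimation

### 3.1 Triply robust estimation

Let
$$
D=\mu_1-\mu_0+\frac{Z(Y-\mu_1)}{\pi}-\frac{(1-Z)(Y-\mu_0)}{1-\pi}.
$$
Call a bounded function $\eta(A)$ an *augmentation* if $\mathbb E(\eta\mid X)=\delta$, and put $\phi_\eta=(D-\eta)/\rho$. Then $\tau=P_A\eta+M\phi_\eta$.

Fix $J\ge2$, and give every record an independent uniform label from $J$ values. Let $\mathcal A_l$ and $\mathcal B_m$ be the primary and auxiliary records with labels $l$ and $m$. The *training data* for block $(l,m)$ are the labelled records outside $\mathcal A_l\cup\mathcal B_m$. This layout is that of Chiang et al. (2022). Here, however, a block and its training data are dependent, since one individual can contribute to both.

From the training data, fit $\hat\rho,\hat\pi,\hat\mu_0,\hat\mu_1$ and $\hat\eta$ by any method. We require $\hat\rho,\hat\pi\in[\epsilon,1-\epsilon]$, $\hat\mu_z\in[0,1]$ and $|\hat\eta|\le C$. Let $\hat\phi=(\hat D-\hat\eta)/\hat\rho$, and let $n_1$ be the size of the primary file. The estimator is
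$$
\hat\tau_{\rm tr}=\frac1{n_1}\sum_{l,m}\ \sum_{i\in\mathcal A_l}\Big\{\frac{\hat\eta_{lm}(A_i)}{J}+\sum_{j\in\mathcal B_m}w(K_i,K_j')\,\hat\phi_{lm}(A_i,V_j)\Big\}. \tag{2}
$$
Treating the fitted functions as fixed, let $b_n$ be the maximum over blocks of
$$
\|\hat\rho-\rho\|\,\|\mathbb E(\hat\eta\mid X)-\delta\|+\|\hat\pi-\pi\|\big(\|\hat\mu_0-\mu_0\|+\|\hat\mu_1-\mu_1\|\big).
$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $N\to\infty$. The parameters may vary with $n$.*

*(a) We have $\hat\tau_{\rm tr}-\tau=O_p(N^{-1/2}+b_n)$.*

*(b) Suppose that $b_n=o_p(N^{-1/2})$, and that the fitted functions are consistent in $\|\cdot\|$ for $\rho,\pi,\mu_0,\mu_1$ and a uniformly bounded augmentation $\eta$. Then*
$$
\hat\tau_{\rm tr}-\tau=\widehat{\mathbb P}(\eta-\tau)+\widehat{\mathbb M}\phi_\eta+o_p(N^{-1/2}).
$$
*Let $\sigma_n^2$ be the variance of the sum of the first two terms. If $\|\phi_\eta\|$ is bounded away from zero, then $\sigma_n^2\asymp1/N$ and $(\hat\tau_{\rm tr}-\tau)/\sigma_n$ is asymptotically standard normal.*

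For example, let $\hat\eta$ be the integral of $\hat\mu_1-\hat\mu_0$ against a fitted imputation law $\hat f(v\mid x)$. Part (a) gives consistency if any one of the pairs $(\rho,\pi)$, $(\rho,\mu)$ and $(\mu,f)$ is estimated consistently, with $f$ measured in mean total variation.

With unique error-free identifiers, this choice makes (2) a cross-fitted version of the estimator of Luo, Zhang and Li. In that case $n\sigma_n^2=\mathrm{var}(D)+\mathbb E\{(\rho^{-1}-1)(D-\eta)^2\}$. The best augmentation is then $\mathbb E(D\mid A)$, as in Robins, Rotnitzky and Zhao (1994), and it generally improves on $\delta$.

### 3.2 An information inequality

The estimator (2) uses only pairwise match probabilities. A better procedure might use the study variables to improve the matching, or exploit the fact that each record has at most one partner. The next result limits all such gains, and it needs no causal structure.

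Hold $U_1$ and $U_2$ fixed, and let $\mathbf P_M$ be the law of the two files. Split the effective sample size as
$$
N=N_1+N_2,\qquad N_1=n\,\kappa q^2,\qquad N_2=n^2\kappa_0q^2.
$$
For signed measures $\zeta,\zeta'$, let $\langle\zeta,\zeta'\rangle_M=\int(d\zeta/dM)(d\zeta'/dM)\,dM$. Define $\langle\zeta,\zeta'\rangle_U$ in the same way with $U_1\otimes U_2$ in place of $M$.

**Theorem 3.** *Suppose that Assumption 2 holds. Let $\zeta$ be a random signed measure with finitely many values. Suppose that each value has zero marginals, has bounded densities with respect to $M$ and $U_1\otimes U_2$, and satisfies $M+\zeta\ge0$ and $\langle\zeta,\zeta\rangle_U<1$. If $\zeta'$ is an independent copy, then for every $n$ and $\kappa$,*
$$
1+\chi^2\big(\mathbb E\,\mathbf P_{M+\zeta},\,\mathbf P_M\big)\le
\mathbb E\Big\{e^{N_1\langle\zeta,\zeta'\rangle_M}\big(1-\langle\zeta,\zeta'\rangle_U\big)^{-N_2}\Big\}.
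$$

For a directly observed Poisson sample of linked pairs with intensity $NM$, the left side would equal $\mathbb E\exp(N\langle\zeta,\zeta'\rangle_M)$. Theorem 3 thus lets second moment arguments for linked data be repeated with sample size $N$, provided that the perturbations preserve the marginals.

### 3.3 Minimax estimation

Let $(X,V)\in[0,1]^d$, where $V$ has at least one coordinate. Fix $s>0$ and $C_0\ge2$. Let $\mathcal P_s$ contain the parameters $(P,\rho,U_2)$ that satisfy Assumptions 1 and 3 and two further conditions:

- The density $p$ of $(X,V)$ takes values in $[\epsilon,1/\epsilon]$.
- The functions $p,\rho,\pi,\mu_0,\mu_1$ have Hölder norm of order $s$ at most $C_0$.

Put $r_N=N^{-1/2}+N^{-4s/(4s+d)}$, with $N$ replaced by 2 if it is smaller.

**Theorem 4.** *Suppose that Assumption 2 holds, and fix $\alpha>0$. There are constants $c,C>0$, depending only on $(s,d,\epsilon,C_0,\alpha)$, such that for every $n$ and every identifier law $\kappa$,*
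$$
\inf_{\hat\tau}\sup_{\mathcal P_s}\mathrm{pr}(|\hat\tau-\tau|>Cr_N)\le\alpha,\qquad
\inf_{\hat\tau}\sup_{\mathcal P_s}\mathrm{pr}(|\hat\tau-\tau|\ge cr_N)\ge\frac14.
$$
*In particular, a uniformly consistent estimator exists if and only if $N\to\infty$.*

At $N=n$ this is the familiar rate for smooth functionals of complete data (Birgé and Massart, 1995; Robins et al., 2009). The upper bound uses a cubic expansion in the spirit of Kerkyacharian and Picard (1996). Its proof also gives nuisance estimators with error $O_p(N^{-s/(2s+d)})$. The conditions of Theorem 2(b) can therefore be met with $\eta=\delta$ when $s>d/2$.

## 4 Extensions and connections

### 4.1 The efficiency bound for weak identifiers

We now find the exact constant when no single comparison of identifiers is decisive. View $L-1$ as an integral operator from $L_2(\kappa_2)$ to $L_2(\kappa_1)$, with singular values $\lambda_1,\lambda_2,\ldots\in[0,1]$.

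**Assumption 4.** The ratio $L$ exists, $\sup L=o(n)$ and $N\to\infty$. The measure $\Omega_n$ that puts mass $\lambda_k^2/N$ at each $\lambda_k$ converges weakly to a probability measure $\Omega$.

The first sentence implies $N\sim\sum_k\lambda_k^2$, so the second always holds along subsequences. For the key kept with probability $\lambda$, $\Omega$ is the point mass at the limit of $\lambda$. Exact linkage at the level of large blocks is the case $\lambda=1$.

Fix $(P,\rho,U_2)$, and let $T=dM/d\nu$. Regard each $u\in L_2(\nu)$ as an operator from $L_2(\nu_2)$ to $L_2(\nu_1)$, and write
$$
[u]=\begin{pmatrix}0&u\\u^*&0\end{pmatrix}.
$$
Let $\mathcal I_\lambda u$ be the upper right block of $(I+\lambda[T])^{-1}[u](I+\lambda[T])^{-1}$. By Cauchy–Schwarz, $T$ has operator norm at most $(1-\epsilon)^{1/2}$. Hence $\mathcal I_\lambda$ is self-adjoint, with spectrum bounded away from zero and infinity. Define
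$$
\mathcal I=\int\mathcal I_\lambda\,\Omega(d\lambda),\qquad
\mathcal V=\inf_\eta\,\langle\phi_\eta,\mathcal I^{-1}\phi_\eta\rangle,
$$
where the infimum is over augmentations.

Let $\mathcal H$ contain the $u\in L_2(\nu)$ for which $\int u(a,v)\nu_2(dv)$ depends only on $x$. Each bounded $u\in\mathcal H$ defines a path $M_t=M+tu\nu$ in the model, with $\nu_1$ and $\nu_2$ held fixed. Write $\tau_t$ for its ATE. We call $\hat\tau$ *regular* if $N^{1/2}(\hat\tau-\tau_t)$, under $t=N^{-1/2}$, has a limit law that does not depend on $u$.

**Theorem 5.** *Suppose that Assumptions 1–4 hold.*

*(a) The limit law of every regular estimator has variance at least $\mathcal V$.*

*(b) The bound is sharp. For each augmentation $\eta$ there is a statistic $C_n$, constructed from $\eta$ and $(P,\rho,U_2)$, that has mean zero along all the paths. If the nuisance conditions of Theorem 2(b) hold along the paths, with $\hat\eta$ converging to $\eta$, then $\hat\tau_{\rm tr}+C_n$ is regular. Its limit is centred normal with variance $\langle\phi_\eta,\mathcal I^{-1}\phi_\eta\rangle$.*

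*(c) If $\Omega$ is the point mass at zero, no correction is needed. Under the conditions in (b), $\hat\tau_{\rm tr}$ attains $\mathcal V$ with*
$$
\eta=\delta+\bar D-\mathbb E(\bar D\mid X),\qquad \bar D(a)=\frac{\int D(a,v)\,\nu_2(dv)}{\int\nu_2(dv)}.
$$

The correction in (b) includes pairs of records from the *same* file, which act as control variates. In (c), the efficient augmentation averages over the whole auxiliary file, whereas with known links it averages over the law of $V$ given $A$. The Gaussian form of $\mathcal I_\lambda$ parallels the broken-sample limits of Bai and Hsing (2005) and Jiao, Wu and Xu (2025), and the chaos expansion of Harchaoui, Liu and Pal (2024).

### 4.2 Design issue: the length of a linkage key

Suppose that a data custodian will release an identifier with at most $B\le n$ values. Since $L(k,k')\le1/\kappa_1(\{k\})$, we have $N\le\kappa L\le B$. An error-free uniform key gives $N\ge B/2$, so it is optimal within a factor of two.

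In the model of Theorem 4 with $s\ge d/4$, the best possible error is therefore of order $B^{-1/2}$. An error of order $e$ requires $2\log_2(1/e)+O(1)$ bits of key, and this many suffice once $n\gtrsim e^{-2}$. The required length does not grow with the files.

### 4.3 Connection with record linkage

**Proposition 6.** *Under Assumptions 1–3, consider any rule that uses both files to assign at most one auxiliary record to each primary record. Its expected number of correct links is at most $C(nN)^{1/2}$.*

The expected number of true links is of order $n$. Throughout the range $1\ll N\ll n$, every linkage rule therefore misses almost all of them, while Theorem 4 gives consistent estimation of the ATE.

## 5 Discussion

In the model studied here, an imperfect identifier affects the minimax rate only through the number $N$ in (1). This number can be computed before any outcome is seen.

Several questions remain. Our lower bounds use unmatched records in both files, so they do not cover nested files. We assume Poisson file sizes, a common smoothness index, and identifiers with a known law that are unrelated to the study variables. The correction in Theorem 5(b) is built at a given parameter value. It proves that the bound is sharp, but we have not analysed a version fitted from the data. We have also not studied finite-sample performance.

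## References

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probability Theory and Related Fields*, 131:528–552.

Bi, H., Schmitzer, B., and Stier, T. D. (2026). Density estimation from batched broken random samples. arXiv:2602.09833.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Annals of Statistics*, 23:11–29.

Chan, H.-P. and Loh, W.-L. (2001). A file linkage problem of DeGroot and Goel revisited. *Statistica Sinica*, 11:1031–1045.

Chiang, H. D., Kato, K., Ma, Y., and Sasaki, Y. (2022). Multiway cluster robust double/debiased machine learning. *Journal of Business & Economic Statistics*, 40:1046–1056.

DeGroot, M. H. and Goel, P. K. (1980). Estimation of the correlation coefficient from a broken random sample. *Annals of Statistics*, 8:264–278.

Fellegi, I. P. and Sunter, A. B. (1969). A theory for record linkage. *Journal of the American Statistical Association*, 64:1183–1210.

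Harchaoui, Z., Liu, L., and Pal, S. (2024). Asymptotics of discrete Schrödinger bridges via chaos decomposition. *Bernoulli*, 30:1945–1970.

Jiao, S., Wu, Y., and Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics*, 24:485–507.

Lahiri, P. and Larsen, M. D. (2005). Regression analysis with linked data. *Journal of the American Statistical Association*, 100:222–230.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Luo, S., Zhang, Y., and Li, W. (2023). Multiply robust estimation of causal effects using linked data. arXiv:2309.08199.

Peccati, G. and Taqqu, M. S. (2008). Central limit theorems for double Poisson integrals. *Bernoulli*, 14:791–821.

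Robach, K., Hof, M. H., van de Wiel, M. A., and van der Pas, S. L. (2026). Causal record linkage. arXiv:2611.00760.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89:846–866.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321.

Slawski, M. (2025). Causal secondary analysis of linked data in the presence of mismatch error. arXiv:2512.14492.

Sun, J. W., Wang, R., Li, D., and Toh, S. (2022). Use of linked databases for improved confounding control: considerations for potential selection bias. *American Journal of Epidemiology*, 191:711–723.

Wortman, J. H. and Reiter, J. P. (2018). Simultaneous record linkage and causal inference with propensity score subclassification. *Statistics in Medicine*, 37:3533–3546.

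Yang, S. and Ding, P. (2020). Combining multiple observational data sources to estimate causal effects. *Journal of the American Statistical Association*, 115:1540–1554.

# Supplementary Material

## S1 Poisson preliminaries

Write $\mathbf a=(k,a)$ for a primary record and $\mathbf v=(k',v)$ for an auxiliary record. The matched, primary-only and auxiliary-only individuals form independent Poisson processes with intensities
$$
\Lambda_{12}=n\kappa\otimes M,\qquad \Lambda_{10}=n\kappa_1\otimes U_1,\qquad \Lambda_{02}=n\kappa_2\otimes U_2.
$$
Together they form one Poisson process of individuals $o$, with intensity $\Lambda$. The files have intensities $\Lambda_1=n\kappa_1\otimes\nu_1$ and $\Lambda_2=n\kappa_2\otimes\nu_2$. We use four facts, of which the first three are standard (Last and Penrose, 2017).

**(P1) Mecke formula.** The expected sum of a function over ordered $r$-tuples of distinct points is its integral against $\Lambda^r$. If the function also depends on the process, the $r$ points are added to the process and the expectation is taken inside the integral.

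**(P2) Multiple integrals.** The Wiener–Itô integrals $I_r(h)$ are centred, and are orthogonal for different $r$. They satisfy $\mathbb EI_r(h)^2\le r!\,\Lambda^rh^2$, with equality for symmetric $h$. We have $I_1(h)=\sum_oh(o)-\Lambda h$. If $h$ integrates to zero in each argument, then $I_2(h)=\sum_{o\ne o'}h(o,o')$. For bounded $z$,
$$
\mathbb E\Big[I_r(h)\prod_o\{1+z(o)\}\Big]=e^{\Lambda z}\,\Lambda^r(h\,z^{\otimes r}).
$$

**(P3) Generating functional.** For $-1\le g_1,g_2\le0$, let $\Gamma=\prod_i\{1+g_1(\mathbf a_i)\}\prod_j\{1+g_2(\mathbf v_j)\}$. Then
$$
\mathbb E\Gamma=\exp\{\Lambda_1g_1+\Lambda_2g_2+\Lambda_{12}(g_1g_2)\}.
$$
The integrals of all such $\Gamma$ determine a finite measure on pairs of files, and hence also a finite signed measure.

**(P4) Central limit theorem.** Let $g_n$ and symmetric $h_n$ be bounded kernels with $\Lambda g_n^2\to1$ and $2\Lambda^2h_n^2\to1$. Suppose that $\int|g_n|^3$, $\iint h_n^4$, $\int(\int h_n^2)^2$ and the Hilbert–Schmidt norm of $h_n\circ h_n$ tend to zero. Then $I_1(g_n)$ and $I_2(h_n)$ converge jointly to independent standard normals (Peccati and Taqqu, 2008). Varying or atomic intensities are covered by taking disjoint unions and adding uniform marks.

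For kernels with bounded $L_2$ norms, Hölder's inequality and the Schur test show that the four quantities vanish if
$$
\|g_n\|_\infty+\|h_n\|_\infty+\operatorname*{ess\,sup}_o\int|h_n(o,\cdot)|\,d\Lambda\to0. \tag{S1}
$$
Under (S1), $I_1(g_n)+I_2(h_n)$ is therefore asymptotically normal whenever its variance converges. To see this, pass to subsequences on which both norms converge, and discard a term whose norm vanishes.

## S2 The proof of Theorem 1

The definition of $q$ gives
$$
(1-q)\kappa=nq\kappa_0,\qquad \int q^2\,d(\kappa+n\kappa_0)=N/n. \tag{S2}
$$
Taking marginals in the first identity shows that $q_1,q_2,\bar q\le1/n$ almost everywhere. Thus $\kappa\tilde q=N/n-\bar q\ge N/(2n)$, and
$$
|w|\le\frac{2nq+4}{N},\qquad \frac1N\le\frac{\kappa w^2}{n}+\kappa_0w^2\le\frac CN. \tag{S3}
$$
The last upper bound follows from the bound on $|w|$ and (S2). The lower bound is Cauchy–Schwarz applied to $1=\int wq\,d(\kappa+n\kappa_0)$.

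Let $F(o,o')$ be $w\phi$ evaluated at the primary record of $o$ and the auxiliary record of $o'$, and zero if either is absent. By Assumption 2 and the centring of $w$, it integrates to zero in each argument. Its diagonal $F_0(o)=F(o,o)$ has integral $nM\phi$. Therefore
$$
\widehat{\mathbb M}\phi-M\phi=n^{-1}\{I_1(F_0)+I_2(F)\}. \tag{S4}
$$
By (P2),
$$
\mathrm{var}(\widehat{\mathbb M}\phi)=n^{-1}\kappa w^2\,M\phi^2+\kappa_0w^2\,\|\phi\|^2+c_wc_\phi. \tag{S5}
$$
Here $c_\phi=\iint\phi(a,\tilde v)\phi(\tilde a,v)\,M(da,dv)M(d\tilde a,d\tilde v)$, and $c_w$ is defined likewise from $w$ and $\kappa$. Cauchy–Schwarz gives
$$
|c_w|\le\kappa_0w^2,\qquad |c_\phi|\le(1-\epsilon)\|\phi\|^2. \tag{S6}
$$
The variance bound now follows from (S3).

The primary file identifies $P_A$, and the expectations of $\widehat{\mathbb M}$ identify $M$. The ratio of their $X$-marginals is $\rho$, and $P=M/\rho$. The three formulas follow from ignorability. ∎

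## S3 The proof of Theorem 2

Let $\widehat{\mathbb P}_l$ be $J$ times the part of $\widehat{\mathbb P}$ that comes from $\mathcal A_l$. Let $\widehat{\mathbb M}_{lm}$ be $J^2$ times the part of $\widehat{\mathbb M}$ that comes from $\mathcal A_l\times\mathcal B_m$.

**Lemma S1.** *Suppose that Assumptions 1–3 hold and $N\ge2$. Let $\mathcal F$ be any sub-$\sigma$-field of the one generated by the training data for block $(l,m)$. There is an $\mathcal F$-measurable $\Xi\ge0$ with $\mathbb E\Xi\le C$ such that, for all $\mathcal F$-measurable random functions $\phi$ and $\psi$ that are almost surely bounded,*
$$
\mathbb E\{(\widehat{\mathbb M}_{lm}\phi-M\phi)^2\mid\mathcal F\}\le\frac{\Xi\|\phi\|^2}{N},\qquad
\mathbb E\{(\widehat{\mathbb P}_l\psi-P_A\psi)^2\mid\mathcal F\}\le\frac{\Xi\|\psi\|^2}{n}.
$$

*Proof.* Divide the individuals into four independent Poisson processes:

- Type 0 has no training record.
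- Type 1 has its primary record in the block and its auxiliary record in the training data.
- Type 2 has its auxiliary record in the block and its primary record in the training data.
- Type 3 has no record in the block.

Let $\mathcal G$ be generated by the training records together with their types. It suffices to prove the lemma for $\mathcal G$, since we can then replace $\Xi$ by $\mathbb E(\Xi\mid\mathcal F)$.

Write the counting measures of the block as $\mathcal S_0+\mathcal S_1$ in the primary file and $\mathcal T_0+\mathcal T_2$ in the auxiliary file, with subscripts giving the type. Put $F=w\phi$, and let a measure in an argument denote integration. Then
$$
nJ^{-2}\widehat{\mathbb M}_{lm}\phi=F(\mathcal S_0,\mathcal T_0)+F(\mathcal S_1,\mathcal T_0)+F(\mathcal S_0,\mathcal T_2)+F(\mathcal S_1,\mathcal T_2).
$$
Type 0 is independent of $\mathcal G$. By the argument for (S5), the first term has conditional mean $nJ^{-2}M\phi$ and conditional variance at most $Cn^2\|\phi\|^2/N$.

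Given $\mathcal G$, the points of $\mathcal S_1$ are independent. The partner of a training record $(k'_j,v_j)$ has law $\kappa(\cdot\mid k'_j)\otimes M(\cdot\mid v_j)$. So the conditional mean measure of $\mathcal S_1$ is $\alpha_a(dk)\nu_1(da)$, where
$$
\alpha_a=\sum_j\frac{dM(\cdot\mid v_j)}{d\nu_1}(a)\,\kappa(\cdot\mid k'_j).
$$
The density here is bounded by Assumptions 1 and 3. Put $\alpha=\sum_j\kappa(\cdot\mid k'_j)$. The mean and variance formulas for Poisson sums, with Jensen's inequality, give
$$
\alpha_a\le C\alpha,\qquad \mathbb E\alpha\le n\kappa_1,\qquad \mathrm{var}(\alpha_ab)\le Cn\,\kappa_1b^2, \tag{S7}
$$
and $\mathbb E(\alpha_ab)=0$ whenever $\kappa_1b=0$. The same statements hold for $\mathcal S_0$, with $\alpha=n\kappa_1$ and $\alpha_a$ a nonrandom multiple of $\kappa_1$. They also hold for $\mathcal T_0$ and $\mathcal T_2$, with corresponding measures $\beta_v$ and $\beta$.

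Each of the three remaining terms has the form $F(\mathcal S,\mathcal T)$, with $\mathcal S$ and $\mathcal T$ of different types. They are conditionally independent, and their conditional mean measures $\bar{\mathcal S},\bar{\mathcal T}$ are independent. Both Poisson processes and collections of independent points satisfy $\mathbb E(\mathcal Sh)^2\le\bar{\mathcal S}h^2+(\bar{\mathcal S}h)^2$. Using this twice bounds $\mathbb E\{F(\mathcal S,\mathcal T)^2\mid\mathcal G\}$ by
$$
\iint F^2d\bar{\mathcal S}\,d\bar{\mathcal T}+\int F(\cdot,\bar{\mathcal T})^2d\bar{\mathcal S}+\int F(\bar{\mathcal S},\cdot)^2d\bar{\mathcal T}+F(\bar{\mathcal S},\bar{\mathcal T})^2.
$$
By Cauchy–Schwarz in the study variables, this is at most $C\|\phi\|^2$ times
$$
\iint w^2d\alpha\,d\beta+\iint w(k,\beta_v)^2\alpha(dk)\nu_2(dv)+\iint w(\alpha_a,k')^2\beta(dk')\nu_1(da)+\int w(\alpha_a,\beta_v)^2d\nu.
$$
This random variable does not involve $\phi$. By (S7), independence and the centring of $w$, each summand has expectation at most $Cn^2\kappa_0w^2\le Cn^2/N$. This proves the first inequality.

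For the second, the conditional variance of $(\mathcal S_0+\mathcal S_1)\psi$ is at most $C(n+\alpha1)\|\psi\|^2$, where $\alpha$ is the measure for $\mathcal S_1$. Its conditional mean differs from $nP_A\psi/J$ by
$$
\int\psi(a)\{\alpha_a1-\mathbb E(\alpha_a1)\}\,\nu_1(da).
$$
Cauchy–Schwarz and (S7) with $b=1$ complete the proof. ∎

*Proof of Theorem 2.* For fixed fitted functions, $M=\rho P$ and $\mathbb E(D\mid X)=\delta$ give
$$
P_A\hat\eta+M\hat\phi-\tau=P\Big[\Big(\frac\rho{\hat\rho}-1\Big)\{\delta-\mathbb E(\hat\eta\mid X)\}\Big]+P\Big\{\frac\rho{\hat\rho}(\hat D-D)\Big\}. \tag{S8}
$$
Moreover,
$$
\mathbb E(\hat D-D\mid X,V)=(\pi-\hat\pi)\Big(\frac{\mu_1-\hat\mu_1}{\hat\pi}+\frac{\mu_0-\hat\mu_0}{1-\hat\pi}\Big).
$$
So (S8) is at most $Cb_n$ in absolute value. From (2),
$$
\hat\tau_{\rm tr}-\tau=\frac{n}{n_1J^2}\sum_{l,m}\big\{\widehat{\mathbb P}_l(\hat\eta_{lm}-\tau)+\widehat{\mathbb M}_{lm}\hat\phi_{lm}\big\}.
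$$
Since $n/n_1\to1$ in probability, Lemma S1 proves (a). Applying the lemma to $\hat\eta_{lm}-\eta$ and $\hat\phi_{lm}-\phi_\eta$, whose norms are $o_p(1)$, proves the expansion in (b).

We have $P_A\eta=\tau$ and $M\phi_\eta=0$. By (S4), the leading term is $n^{-1}\{I_1(g)+I_2(h)\}$. Here $h$ is the symmetrization of $F$ for $\phi=\phi_\eta$. The function $g$ equals $\eta-\tau+w\phi_\eta$ on matched individuals, $\eta-\tau$ on primary-only individuals, and zero otherwise.

Because $1-\rho\ge\epsilon$, the triangle inequality gives $\Lambda g^2\ge cn\,\kappa w^2\|\phi_\eta\|^2$. By (S6), $2\Lambda^2h^2\ge\epsilon n^2\kappa_0w^2\|\phi_\eta\|^2$. Together with (S3) and Theorem 1, these show that $\sigma_n^2\asymp1/N$.

Finally, multiply both kernels by $N^{1/2}/n$. By (S3) and $q_1,q_2\le1/n$, the expression in (S1) is then $O(N^{-1/2})$. Normality follows from (P4). ∎

## S4 The proof of Theorem 3

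*Step 1: a signed likelihood ratio.* Fix $\zeta$. Its marginals vanish, so by (P3), replacing $M$ by $M+\zeta$ multiplies $\mathbb E\Gamma$ by
$$
\exp\Big(n\int g_1g_2\,d\kappa\,d\zeta\Big). \tag{S9}
$$
Let $u=d\zeta/dM$ and $\tilde u=d\zeta/d(U_1\otimes U_2)$. Under $M$, define two independent functions of the unobserved process of individuals:
$$
W_1=\prod_{o\text{ matched}}\{1+(qu)(o)\},\qquad
W_2=\sum_{\mathfrak m}\prod_{(\mathbf a,\mathbf v)\in\mathfrak m}(q\tilde u)(\mathbf a,\mathbf v).
$$
The sum is over all partial matchings $\mathfrak m$ between primary-only and auxiliary-only records, including the empty one. The variable $W_2$ may be negative.

Since $\zeta$ has zero marginals, inserting $W_1$ multiplies $\mathbb E\Gamma$ by $\exp(n\int g_1g_2\,q\,d\kappa\,d\zeta)$. By (P1), inserting $W_2$ multiplies it by the absolutely convergent series
$$
\sum_{r\ge0}\frac1{r!}\Big\{n^2\int(1+g_1)(1+g_2)\,q\,d\kappa_0\,d\zeta\Big\}^r
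=\exp\Big\{n\int g_1g_2(1-q)\,d\kappa\,d\zeta\Big\}.
$$
The equality uses the zero marginals and (S2). The product of the two factors is (S9). By (P3),
$$
d\mathbf P_{M+\zeta}/d\mathbf P_M=\mathbb E(W_1W_2\mid\text{files}).
$$
Let primes refer to $\zeta'$. Jensen's inequality gives
$$
1+\chi^2\le\mathbb E_{\zeta,\zeta'}\{\mathbb E(W_1W_1')\,\mathbb E(W_2W_2')\}. \tag{S10}
$$

*Step 2: second moments.* The Poisson generating functional gives $\mathbb E(W_1W_1')=\exp(N_1\langle\zeta,\zeta'\rangle_M)$.

Let $W_{2,r}$ be the part of $W_2$ that comes from matchings of size $r$, and apply (P1) to a pair of matchings. A record used by only one of them integrates to zero, so only pairs that use the same records contribute. In particular, different sizes are orthogonal. Decomposing into cycles, as in the broken-sample literature, gives
$$
\mathbb E(W_{2,r}W'_{2,r})=\frac1{r!}\sum_{\sigma\in S_r}c_\sigma\,\langle\tilde u^{\otimes r},\sigma\tilde u'^{\otimes r}\rangle,
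\qquad c_\sigma=\prod_{\text{cycles }\mathfrak c\text{ of }\sigma}\mathrm{tr}\{(\ell\ell^*)^{|\mathfrak c|}\}.
$$
Here the inner product is that of $L_2(U_1^r\otimes U_2^r)$, and $\sigma$ acts by permuting the $v$-arguments, which is an isometry. The operator $\ell:L_2(\kappa_2)\to L_2(\kappa_1)$ has kernel $nq$.

The row and column integrals of $\ell$ are at most one, so its operator norm is at most one. Also $\mathrm{tr}(\ell\ell^*)=N_2$. Each trace in $c_\sigma$ therefore lies in $[0,N_2]$, and
$$
c_\sigma\ge0,\qquad \sum_\sigma c_\sigma\le\sum_\sigma N_2^{\#\text{cycles}(\sigma)}=N_2(N_2+1)\cdots(N_2+r-1).
$$
Since $\langle\zeta,\zeta\rangle_U<1$, the series $\sum_rW_{2,r}$ converges in $L_2$, and the series below converge absolutely.

*Step 3: averaging.* Expand $\mathbb E(W_1W_1')$ as a power series. For $j,r\ge0$, let $m=\mathbb E_\zeta(u^{\otimes j}\otimes\tilde u^{\otimes r})$, an element of $L_2(M^j\otimes U_1^r\otimes U_2^r)$. By independence and Cauchy–Schwarz,
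$$
\mathbb E\big\{\langle\zeta,\zeta'\rangle_M^j\langle\tilde u^{\otimes r},\sigma\tilde u'^{\otimes r}\rangle\big\}
=\langle m,\sigma m\rangle\le\langle m,m\rangle
=\mathbb E\big\{\langle\zeta,\zeta'\rangle_M^j\langle\zeta,\zeta'\rangle_U^r\big\}.
$$
The last expression is nonnegative. Hence (S10) is at most
$$
\sum_{j,r\ge0}\frac{N_1^j}{j!}\,\frac{N_2(N_2+1)\cdots(N_2+r-1)}{r!}\,\mathbb E\big\{\langle\zeta,\zeta'\rangle_M^j\langle\zeta,\zeta'\rangle_U^r\big\}.
$$
Summing the exponential and binomial series proves the theorem. ∎

## S5 The proof of Theorem 4

### S5.1 Lower bound

The argument uses only $N_1+N_2\le N$, so we may increase $N$ to 2 if necessary. Let $P^0$ be uniform on $[0,1]^d\times\{0,1\}^2$. For functions $\beta_1,\beta_2$ of $(x,v)$ with small Hölder norm and zero integral in $v$, let
$$
dP/dP^0=1+(2z-1)\beta_1+(2y-1)\beta_2,\qquad \rho=1/2,\qquad U_2=P_V/2.
$$
Both $A$ and $(X,V)$ are uniform, and
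$$
\pi=\frac{1+\beta_1}2,\qquad \mu_z=\frac12+\frac{\beta_2}{2\{1+(2z-1)\beta_1\}},\qquad \tau=-\int\frac{\beta_1\beta_2}{1-\beta_1^2}.
$$
These parameters lie in $\mathcal P_s$ and share $U_1$ and $U_2$. Changing the density by $u$ changes $M$ by $\zeta=uP^0/2$. This measure has zero marginals, and $\langle\zeta,\zeta'\rangle_U=P^0(uu')$.

Fix a nonzero smooth function $\psi$ with small Hölder norm, compact support in $(0,1)^d$ and zero integral in $v$.

First compare $(\beta_1,\beta_2)=(\psi,0)$ with $(\psi,cN^{-1/2}\psi)$. The effects differ by at least $cN^{-1/2}\int\psi^2$. Theorem 3 gives $1+\chi^2\le\exp(Cc^2)$.

Next, partition the cube into cells of side $h\asymp N^{-2/(4s+d)}$, and let $\psi_j$ be $\psi$ rescaled to cell $j$. Compare $(0,0)$ with
$$
\beta_1=\beta_2=ch^s\sum_j\omega_j\psi_j,
$$
where the $\omega_j$ are independent random signs. Every alternative has $|\tau|\ge c^2h^{2s}\int\psi^2$. Also,
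$$
\langle\zeta,\zeta'\rangle_U=2\langle\zeta,\zeta'\rangle_M=2c^2h^{2s+d}\Big(\int\psi^2\Big)\sum_j\omega_j\omega_j'=:S.
$$
For small $c$ we have $|S|\le1/2$, so Theorem 3 gives $1+\chi^2\le\mathbb E\exp(2N|S|)$. The variable $NS$ is sub-Gaussian with variance proxy at most $Cc^4N^2h^{4s+d}\le Cc^4$.

In both comparisons, a small constant $c$ makes $\chi^2\le1$, so the total variation distance is at most $1/2$. The usual reduction to testing gives the lower bound, using whichever comparison has the larger separation.

### S5.2 Upper bound

The claim is trivial for $N<2$, so assume $N\ge2$.

*Step 1: an integral functional.* Let $p_X$ be the density of $X$. Define
$$
\bar e=\rho p_X,\qquad e_1=\rho p\pi,\qquad e_0=\rho p(1-\pi),\qquad m_z=e_z\mu_z,
$$
and regard $\theta=(p_X,\bar e,e_0,e_1,m_0,m_1)$ as a function on $[0,1]^d$. Then
$$
\tau=\int\Phi(\theta),\qquad \Phi(\theta)=\frac{p_X}{\bar e}(e_0+e_1)\Big(\frac{m_1}{e_1}-\frac{m_0}{e_0}\Big).
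$$
The function $\theta$ has bounded Hölder norm. It takes values in a known compact box on which $\Phi$ is smooth.

For a function $\psi$ on the cube, put $\bar\psi(x)=\int\psi(x,v)\,dv$. The integrals of $\psi$ against the components of $\theta$ are
$$
P_A\bar\psi,\qquad M\bar\psi,\qquad M\{\psi\,1(Z=z)\},\qquad M\{\psi\,Y1(Z=z)\}.
$$
Use four labels $l=0,1,2,3$. Replacing $(P_A,M)$ by $(\widehat{\mathbb P}_l,\widehat{\mathbb M}_{ll})$ gives random linear functionals $\hat\theta_l=\theta+\mathcal E_l$. Let $\mathcal F_{l-1}$ be generated by the records with labels below $l$. For $\mathcal F_{l-1}$-measurable $\psi$, Lemma S1 gives
$$
\mathbb E(|\mathcal E_l\psi|^2\mid\mathcal F_{l-1})\le\frac{\Xi_l}{N}\int|\psi|^2,\qquad \mathbb E\Xi_l\le C. \tag{S11}
$$

Let $\Pi_h$ be the orthogonal projection onto piecewise polynomials of degree $\lceil s\rceil$ on the grid of side $h$. Then $\|\theta-\Pi_h\theta\|_\infty\le Ch^s$. Applying (S11) to the projection kernel gives, at every point,
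$$
\mathbb E(|\Pi_h\mathcal E_l|^2\mid\mathcal F_{l-1})\le C\Xi_lh^{-d}/N. \tag{S12}
$$
Taking $h\asymp N^{-1/(2s+d)}$ and clipping to the box estimates $\theta$ with $L_2$ error $O_p(N^{-s/(2s+d)})$. The same rate follows for $\rho,\pi,\mu_z$ and $\delta$, as stated in Section 3.3.

*Step 2: expansion.* Put $\xi=N^{-4s/(4s+d)}$, and choose grids with
$$
h_0^s\asymp\xi^{1/4},\qquad h_1^s\asymp\xi^{3/8},\qquad h_2^s\asymp\xi^{1/2}.
$$
Then $h_0^{-d}\asymp N\xi$, $h_1^{-d}\asymp(N\xi)^{3/2}$ and $h_2^{-d}\asymp(N\xi)^2$.

Let $\tilde\theta$ be $\Pi_{h_0}\hat\theta_0$ clipped to the box, and let $\Delta=\theta-\tilde\theta$. Since $\Delta$ is bounded, $|\Delta|^4\le C(\xi+|\Pi_{h_0}\mathcal E_0|^2)$. By (S12), $\mathbb E\int|\Delta|^4\le C\xi$.

Let $B_j=\Phi^{(j)}(\tilde\theta)/j!$, a bounded symmetric $j$-linear form, and let $\Delta_j=\Pi_{h_j}\theta-\tilde\theta$. Consider
$$
\tau^\circ=\int\big\{\Phi(\tilde\theta)+B_1[\Delta]+B_2[\Delta_2,2\Delta-\Delta_2]+B_3[\Delta_1,\Delta_1,3\Delta-2\Delta_1]\big\}.
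$$
Write $d_j=\Delta-\Delta_j=\theta-\Pi_{h_j}\theta$. Taylor's formula gives
$$
\tau-\tau^\circ=\int\big\{B_2[d_2,d_2]+3B_3[\Delta_1,d_1,d_1]+B_3[d_1,d_1,d_1]+O(|\Delta|^4)\big\}.
$$
Hence $\mathbb E|\tau-\tau^\circ|\le C(\xi+\xi^{1/4}\xi^{3/4}+\xi^{9/8}+\xi)\le C\xi$.

*Step 3: the estimator.* Obtain $\hat\tau$ from $\tau^\circ$ by replacing $\theta$ with $\hat\theta_l$ in the $l$th argument of each multilinear form. An unprojected $\theta$ appears only in a last argument, so this is well defined.

Expand $\hat\tau-\tau^\circ$ into finitely many terms, each containing $j\ge1$ of the errors $\mathcal E_l$. All other factors are bounded and $\mathcal F_0$-measurable. Multiply each $\mathcal E_l$ by the $\mathcal F_{l-1}$-measurable indicator $1(\Xi_l\le C')$. This changes nothing outside an event of probability at most $C/C'$.

Apply (S11) to the error with the largest label, noting that $\Pi_h$ is a self-adjoint contraction. Then apply (S12) to the other errors in decreasing order of label. A term with $j$ errors on the grid of side $h$ has second moment at most $C(C')^jN^{-j}h^{-(j-1)d}$. For fixed $C'$, the total is of order
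$$
\frac1N+\frac{h_2^{-d}+h_1^{-d}}{N^2}+\frac{h_1^{-2d}}{N^3}\lesssim\frac1N+\xi^2.
$$
Choose $C'$ large and apply Markov's inequality. ∎

## S6 The proof of Theorem 5

*Step 1: the paths.* Let $u\in\mathcal H$ be bounded. Along its path, $\rho_t=\rho+t\int u\,d\nu_2$ and $P_t=M_t/\rho_t$. The unmatched intensities absorb the changes in the marginals of $M_t$. For small $t$, Assumptions 1 and 3 hold with $\epsilon/2$, and all nuisance functions move by $O(t)$ uniformly. Apply (S8) at $t$, using the values at zero as fitted functions. This gives
$$
\tau_t=\tau+t\langle\phi_\delta,u\rangle+O(t^2). \tag{S13}
$$
These fitted functions also satisfy the nuisance conditions in part (b), since $b_n=O(1/N)$ at $t=N^{-1/2}$.

Let $\mathcal I_n=\int\mathcal I_\lambda\,d\Omega_n$. The map $\lambda\mapsto\mathcal I_\lambda$ is a power series that converges uniformly in operator norm. Hence $\mathcal I_n\to\mathcal I$ in that norm.

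*Step 2: Fisher information.* Define $\mathsf S:L_2(\Lambda_1)\oplus L_2(\Lambda_2)\to L_2(\Lambda)$ by summing $g=(g_1,g_2)$ over the records of an individual. Then
$$
\Sigma:=\mathsf S^*\mathsf S=I+[L\otimes T].
$$
Put $\dot\Sigma=[L\otimes u]$, and let $h$ be the symmetric kernel of $\frac12\mathsf S\Sigma^{-1}\dot\Sigma\Sigma^{-1}\mathsf S^*$. By (P3),
$$
\partial_t\log\mathbb E\Gamma=n\int g_1g_2\,u\,d\kappa\,d\nu=\Lambda^2\{h\,(\mathsf Sg)^{\otimes2}\}. \tag{S14}
$$

We have $\Gamma=\prod_o\{1+z(o)\}$, where $z=\mathsf Sg+g_1g_2\,1(\text{matched})$. Define $\mathsf R:L_2(\Lambda^2)\to L_2(\Lambda)$ as follows. At a matched individual $(\mathbf a,\mathbf v)$, it evaluates a kernel at the primary-only individual $\mathbf a$ and the auxiliary-only individual $\mathbf v$. At other individuals it is zero. Then
$$
\mathsf Sg=z-\mathsf R(z^{\otimes2}),\qquad
\|\mathsf R\|_{\rm op}^2\le\sup\frac{d\Lambda_{12}}{d(\Lambda_{10}\otimes\Lambda_{02})}\le\frac{C\sup L}{n}\to0.
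$$
Substitute this expression for $\mathsf Sg$ in (S14). By (P2), the variable
$$
W=I_2(h)-2I_3\{(\mathsf R^*\otimes I)h\}+I_4\{(\mathsf R^*\otimes\mathsf R^*)h\}
$$
satisfies $\mathbb E(W\Gamma)=\partial_t\mathbb E\Gamma$.

The observed model is the image of a smooth Poisson family, so it has a score. By (P3), that score is $\mathbb E(W\mid\text{files})$. The Fisher information is therefore at most
$$
\mathbb EW^2=\{1+o(1)\}\,2\Lambda^2h^2=\{1+o(1)\}\,\tfrac12\mathrm{tr}\{(\Sigma^{-1}\dot\Sigma)^2\}.
$$
In the singular basis of $L$, half of this trace equals $\langle u,\mathcal I_1u\rangle+\sum_k\lambda_k^2\langle u,\mathcal I_{\lambda_k}u\rangle$. The first term comes from the constant functions and is bounded. So the information is at most $N\{\langle u,\mathcal Iu\rangle+o(1)\}$. The same argument applies uniformly for $|t|\le N^{-1/2}$, since $T+tu\to T$.

*Step 3: proof of (a).* Let $H$ denote the $L_2$ distance between square-root densities. Integrating the information bound gives
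$$
H^2\le\tfrac14\langle u,\mathcal Iu\rangle+o(1)
$$
between $t=0$ and $t=N^{-1/2}$. This distance cannot increase under measurable maps and is weakly lower semicontinuous. By (S13), the limiting bound holds between the limit law of a regular estimator and its shift by $\langle\phi_\delta,u\rangle$.

Suppose that the limit law has finite variance $v_0$. Applying Cauchy–Schwarz about the midpoint of the two means gives
$$
\langle\phi_\delta,u\rangle^2\le\tfrac14\langle u,\mathcal Iu\rangle\{4v_0+\langle\phi_\delta,u\rangle^2\}.
$$
Scaling $u$ towards zero yields $\langle\phi_\delta,u\rangle^2\le v_0\langle u,\mathcal Iu\rangle$. By density, this holds for all $u\in\mathcal H$.

Let $u_0\in\mathcal H$ solve $\langle u_0,\mathcal Iu\rangle=\langle\phi_\delta,u\rangle$ for all $u\in\mathcal H$. Then $v_0\ge\langle u_0,\mathcal Iu_0\rangle$ and $\mathcal Iu_0\in\phi_\delta+\mathcal H^\perp$. The space $\mathcal H^\perp$ consists of the functions of $A$ with conditional mean zero given $X$. The functions $\phi_\eta=\phi_\delta+(\delta-\eta)/\rho$ are thus dense in $\phi_\delta+\mathcal H^\perp$. It follows that $\mathcal V\le\langle u_0,\mathcal Iu_0\rangle\le v_0$.

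*Step 4: proof of (b).* Let $u_n=\mathcal I_n^{-1}\phi_\eta$. Let $G$ be the kernel, relative to $\Lambda_1\oplus\Lambda_2$, of
$$
(2N)^{-1}\Sigma^{-1}[(L-1)\otimes u_n]\Sigma^{-1}.
$$
Let $Q$ be the sum of $G$ over all ordered pairs of distinct records from the union of the files, and set $C_n=Q-\widehat{\mathbb M}\phi_\eta$.

The kernel $G$ is centred in each identifier. Along every path,
$$
Q=I_2(\mathsf SG\mathsf S^*)+2\sum_{\text{matched}}G(\mathbf a,\mathbf v),
$$
where the kernel $\mathsf SG\mathsf S^*$ sums $G$ over the records of two individuals. In the singular basis, the last term has mean $M_t(\mathcal I_nu_n)=M_t\phi_\eta$. Thus $C_n$ has mean zero.

The squared Hilbert–Schmidt norm of $G$ is $O(1/N)$, and $d\Lambda_{12}/d(\Lambda_1\otimes\Lambda_2)\le C\sup L/n$. So the last term has variance $o(1/N)$. At $t=0$, the first term has variance
$$
2\,\mathrm{tr}\{(G\Sigma)^2\}=N^{-1}\langle\phi_\eta,\mathcal I_n^{-1}\phi_\eta\rangle.
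$$
At $t=N^{-1/2}$ the intensity changes by a uniform factor $1+o(1)$, and so does this variance.

To prove normality, expand both copies of $\Sigma^{-1}$ in Neumann series. In $N^{1/2}G$, the terms with $r$ factors of $T$ have total Hilbert–Schmidt norm at most $C(r+1)(1-\epsilon)^{r/2}\|u_n\|$. Up to an arbitrarily small limiting $L_2$ error, we may therefore truncate the series and replace $u_n$ by a fixed bounded function.

Each remaining kernel is $(nN^{1/2})^{-1}$ times a bounded function of the study variables times an iterate of $L-1$ and its adjoint. Such an iterate equals $L'-1$, where $0\le L'\le\sup L$ and $L'$ has unit row and column integrals. So (S1) holds, and (P4) applies.

Finally, $N\le\sup L=o(n)$. Theorems 1 and 2 then give
$$
\hat\tau_{\rm tr}-\tau_t=(\widehat{\mathbb M}-M_t)\phi_\eta+o_p(N^{-1/2}).
$$
Hence $\hat\tau_{\rm tr}+C_n-\tau_t=Q-\mathbb E_tQ+o_p(N^{-1/2})$, which proves (b).

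*Step 5: proof of (c).* Now $\mathcal I$ is the identity. Up to a positive factor and an additive constant,
$$
\|\phi_\eta\|^2=\mathbb E\{(\bar D-\eta)^2/\rho^2\}.
$$
Subject to $\mathbb E(\eta\mid X)=\delta$, this is smallest when $\bar D-\eta$ is a function of $X$. That gives the stated augmentation.

Since $nq=L\{1+o(1)\}$ uniformly, $Nw$ differs from $L-1$ by $o(N^{1/2})$ in $L_2(\kappa_0)$. Also $c_w=\mathrm{tr}(wL^*wL^*)$, and $L$ has operator norm one. Consequently,
$$
N\kappa_0w^2\to1,\qquad \frac Nn\,\kappa w^2\to0,\qquad Nc_w=\frac1N\sum_k\lambda_k^4+o(1)\to0.
$$
By (S5) and $N=o(n)$, we obtain $N\sigma_n^2\to\|\phi_\eta\|^2=\mathcal V$ along every path. Theorem 2 completes the proof. ∎

## S7 The proof of Proposition 6

Attach an independent uniform mark to each record, so that ties have probability zero. These marks can be regarded as part of the identifiers, and they do not change $N$.

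Let $\gamma(\mathbf a,\mathbf v)\in[0,1]$ be the probability that the rule links $\mathbf a$ to $\mathbf v$ when both records are added to the files. The rule cannot see whether they were added as one individual or as two. By (P1), the expected number of correct links is $\Lambda_{12}\gamma$. The expected number of links between two records that have no partner is $(\Lambda_{10}\otimes\Lambda_{02})\gamma$.

The sum of these two expectations is at most $n$. Since $U_1\otimes U_2\ge cM$,
$$
n\int\gamma\,d(\kappa+n\kappa_0)\,dM\le Cn.
$$
By Cauchy–Schwarz, $\gamma^2\le\gamma$ and (S2),
$$
\Lambda_{12}\gamma=n\int\gamma q\,d(\kappa+n\kappa_0)\,dM\le(Cn)^{1/2}N^{1/2}.\qquad ∎
$$
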